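\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\nnz}{nnz}

\title{Minimizing convex quadratics at the Chebyshev rate with an average
precision that does not grow with the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a convex quadratic whose Hessian has its
spectrum in a known interval $[1/\kappa,1]$. The standard guarantees for
inexact and finite precision conjugate gradients ask for at least
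$\log_2\kappa$ bits in every matrix-vector product. We give a method whose
average precision, over products and vector updates alike, is bounded
independently of $\kappa$. For large $\kappa$ and high accuracy, its number of
products can be brought within a factor arbitrarily close to one of the
Chebyshev bound for exact conjugate gradients. If a floating point operation on
$t$ bits costs $t^2$ and the Hessian has order $n$ and a bounded number of
nonzeros per row, relative accuracy $\epsilon$ in the objective costs
$O(n\sqrt\kappa\log(1/\epsilon)+n\log^2(1/\epsilon))$. Among deterministic
methods that use normwise inexact products, and in the worst case over all
dimensions, the cost of the products and the number of bits in each are optimal
up to constant factors.
\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{prob}
\min_{x\in\R^n} q(x)=\tfrac12x^TAx-b^Tx ,
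\end{equation}
or equivalently $Ax=b$, when the precision of each operation can be chosen
freely. The matrix $A$ is symmetric positive definite and bounds on its spectrum
are known, so that after scaling
\begin{equation}\label{class}
\kappa^{-1}I\preceq A\preceq I .
\end{equation}
With $x_*=A^{-1}b$, we look for a point $x$ such that
\begin{equation}\label{goal}
q(x)-q(x_*)\le\epsilon\,|q(x_*)|,
\qquad\text{that is,}\qquad
\|x-x_*\|_A\le\sqrt\epsilon\,\|x_*\|_A .
\end{equation}
In exact arithmetic, the method of conjugate gradients (CG) \cite{HS} finds one
with at most $\lceil\frac12\sqrt\kappa\ln(2/\sqrt\epsilon)\rceil$ products by
$A$. We call this the Chebyshev bound.

The cost of a product depends on its accuracy. Gratton, Simon, Titley-Peloquin
and Toint \cite{GSTT} study two such situations. In multi-precision arithmetic
their energy model is quadratic in the word length. When the product is obtained
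from an inner iteration, its cost is linear in the number of correct digits. They
show how the errors in the products of CG may grow while the gap between the true
and recurred residuals stays compatible with (\ref{goal}), the convergence of the
recurred residual being assumed. Their computable criterion keeps each
perturbation of $A$ below its smallest eigenvalue. Every product therefore has
more than $\log_2\kappa$ correct bits, and in their synthetic tests with IEEE
formats the savings vanish as $\kappa$ grows.

This threshold looks unavoidable, since a larger perturbation can make $A$
singular. It also appears in the general theory of inexact Krylov methods
\cite{SS,ES}, in convergence bounds for finite precision CG \cite{Gr,MMS,BCM},
and in the usual analyses of iterative refinement around a low precision Krylov
solver \cite{HM}. Refinement can tolerate a coarser \emph{factorization}, but the
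products with $A$ are then done in higher precision \cite{CH}. We show that the
threshold has to be met in only a small fraction of the operations, and that the
iteration count need not suffer.

Several earlier ideas point in this direction. Reliable updates insert occasional
accurate residuals in a low precision iteration \cite{SV,Cl}, and mixed precision
Runge--Kutta--Chebyshev methods use low precision for the stages that only
provide stability \cite{CR}. Gradient sliding evaluates the smaller of two terms
less often \cite{LO}, and differential quantization transmits few bits of each
gradient \cite{LKH}; both assume exact vector arithmetic. Compact multigrid works
in constant precision for certain discretized differential equations \cite{PR}.
Kelner's recent solver \cite{Ke} has a bit complexity that is logarithmic in
$\kappa$ but proportional to $n\nnz(A)$, and so addresses another regime. We know
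of no earlier method for the class (\ref{class}) with both the $\sqrt\kappa$ rate
and an average precision, over all its arithmetic, that is independent of
$\kappa$.

The closest ancestor of our algorithm is Kie{\l}basi\'nski's binary cascade
iterative refinement \cite{Ki}, which needs a convergent solver at its lowest
level. We apply a cascade of this shape to the recurrence of a momentum method,
split in time as in fast solvers for convolution equations \cite{HLS}. The low
levels then need not converge at all. Treating the errors as a feedback of small
gain is a standard device from control theory; see \cite{LRP} for its use in
optimization.

{\bf Contributions.}
Section~\ref{analysis-s} states the cascade and proves that it converges at
nearly the Chebyshev rate under arbitrary normwise errors, provided that a
weighted sum of the tolerances is small. Section~\ref{algo-s} chooses the
tolerances. For $0<\gamma\le\frac12$, $\kappa\ge64/\gamma^2$ and
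$\epsilon\le\frac14$, the resulting method attains (\ref{goal}) with at most
$(1+10\gamma)\frac12\sqrt\kappa\,\Lambda$ products, where
$\Lambda=\ln(4/(\gamma\sqrt\epsilon))$. On average its operations have
\[
O\bigl(\log(1/\gamma)+\kappa^{-1/2}\log\Lambda\bigr)
\]
correct bits (Theorem~\ref{main-t}). For matrices with a bounded number of
nonzeros per row and $\log(1/\epsilon)\le\sqrt\kappa$, the iteration thus needs
no more \emph{bit} operations, up to a constant factor and not counting
addressing, than the Chebyshev bound allows CG \emph{real} operations
(Corollary~\ref{bits-c}). Section~\ref{lower-s} shows that no deterministic
method based on normwise inexact products can lower the worst-case cost of these
products, or their word lengths, by more than a constant factor.

{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|x\|_A=(x^TAx)^{1/2}$, and $\nnz(A)$ for the number of nonzeros of $A$. The
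coordinate vectors are $e_1,e_2,\dots$. The letter $C$ denotes an absolute
constant that may change between occurrences, and constants hidden in $O(\cdot)$
are absolute unless stated otherwise.

\section{Analysis of a variable precision cascade}\label{analysis-s}

An \emph{operation with tolerance} $u\in(0,1]$ is a product by $A$ or a linear
combination of at most five vectors, whose computed value satisfies
\begin{equation}\label{model}
\|\fl_u(Ay)-Ay\|\le u\|y\|,\qquad
\Bigl\|\fl_u\Bigl(\sum_i\tau_iy_i\Bigr)-\sum_i\tau_iy_i\Bigr\|
\le u\sum_i|\tau_i|\,\|y_i\| .
\end{equation}
We say that it has $\log_2(1/u)$ \emph{bits}. Nothing else is assumed about the
errors, which include those made in rounding the operands. A similar model is
used in \cite{Ch}.

Throughout, $0<\gamma\le\frac12$ and $\kappa\ge64/\gamma^2$. The second condition
can always be met by increasing $\kappa$ in (\ref{class}). Define
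\begin{equation}\label{params}
\begin{aligned}
\sigma&=\frac{2}{(1+\gamma)(1+\sqrt\kappa)},&\qquad \alpha&=\kappa\sigma^2,\\
\beta&=(1-\sigma)^2+\gamma\sigma^2,& \rho&=1-(1-\gamma)\sigma .
\end{aligned}
\end{equation}
These numbers satisfy
\begin{equation}\label{ranges}
\sigma\le\gamma/4\le\tfrac18,\qquad 1\le\alpha\le4,\qquad
\sigma\le1-\beta\le2\sigma,\qquad \max(\beta,\tfrac78)\le\rho<1 .
\end{equation}
The algorithm works on matrices $X\in\R^{n\times3}$ and uses
\[
F=\begin{pmatrix}1&1&1\\0&\beta&\beta\\0&0&1\end{pmatrix},\quad
g=\begin{pmatrix}1\\1\\1\end{pmatrix},\quad
p=\begin{pmatrix}0\\\gamma\\1\end{pmatrix},\quad
\cB(X)=\alpha AX+Xe_1e_3^T .
\]
Since $Fe_1=e_1$ and $e_3^TF=e_3^T$, we have
\begin{equation}\label{commute}
\cB(XF)=\cB(X)F .
\end{equation}

\begin{algorithm}[htb]
\caption{Variable precision cascade}\label{alg}
\begin{algorithmic}
\State Given $A$, $b$, integers $s\ge3$ and $L\ge0$, and tolerances
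$u_0,\dots,u_L$, let $h_\ell=2^\ell s$.
\State Return the third column $x$ of \textsc{Advance}$(L,R_*)$, where
$R_*=\alpha(1-\beta)\,[\,0,\ b,\ b\,]$.
\Function{Advance}{$\ell,R$} \Comment{its own operations have tolerance $u_\ell$}
\If{$\ell=0$}
  \State {\it (1)}~~$R_0=R$ and $S_0=0$
  \For{$k=0,\dots,s-1$}
    \State {\it (2)}~~$d_k=R_kp$
    \State {\it (3)}~~$S_{k+1}=S_kF+d_kg^T$ and $R_{k+1}=R_kF-\cB(d_kg^T)$
  \EndFor
  \State {\it (4)}~~\Return $S_s$
\Else
  \State {\it (5)}~~$S'=\textsc{Advance}(\ell-1,R)$
  \State {\it (6)}~~$R'=RF^{h_{\ell-1}}-\cB(S')$
  \State {\it (7)}~~$S''=\textsc{Advance}(\ell-1,R')$
  \State {\it (8)}~~\Return $S'F^{h_{\ell-1}}+S''$
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, each matrix expression is evaluated by forming the
products by $A$ and then one linear combination per column. Steps~2--3 take one
product and seven combinations, and Steps~6 and~8 together take three products
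and six combinations. The factor $\alpha(1-\beta)$ in $R_*$ is merged with the
coefficients of these combinations. The $O(L+1)$ coefficients depend only on the
parameters and are tabulated in advance.

To see what is being computed, associate with a sequence $d=(d_0,d_1,\dots)$ of
vectors and a matrix $R\in\R^{n\times3}$ the quantities
\[
\cS_k(d)=\sum_{j<k}d_jg^TF^{k-1-j},\qquad
(\cT d)_k=d_k+\cB(\cS_k(d))\,p,\qquad
(\cE R)_k=RF^kp .
\]
The columns of $\cS_k(d)=[a_k,v_k,x_k]$ start from zero and obey
\begin{equation}\label{rec}
a_{k+1}=a_k+d_k,\qquad v_{k+1}=\beta v_k+a_{k+1},\qquad x_{k+1}=x_k+v_{k+1},
\end{equation}
and $(\cT d)_k=a_{k+1}+\alpha A(x_k+\gamma v_k)$. The block lower triangular
system $\cT d=\cE R_*$ is therefore the momentum iteration
\[
v_{k+1}=\beta v_k-\alpha A(x_k+\gamma v_k)+(\cE R_*)_k,\qquad
x_{k+1}=x_k+v_{k+1},
\]
in which $(\cE R_*)_k$ rises gradually to $\alpha b$. For $\gamma=0$ its
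coefficients would be those of the heavy ball method \cite{Po}. Without errors,
\textsc{Advance}$(\ell,R)$ solves the first $h_\ell$ equations of $\cT d=\cE R$
by recursive forward substitution and returns $\cS_{h_\ell}(d)$. The whole run
covers $N=h_L$ steps.

The unknown $d_k$ is essentially a third difference of the iterates. The reason
for this choice is that $\cT^{-1}$ is then bounded independently of $\kappa$ in
the norm
\[
\|d\|_\rho=\Bigl(\sum_k\rho^{-2k}\|d_k\|^2\Bigr)^{1/2},
\]
where the sum runs over the length of the sequence. To prove this, let
\[
P(z)=(z-1)(z-\beta),\qquad Q(z)=(1+\gamma)z-\gamma,\qquad
\chi_\lambda=P+\alpha\lambda Q .
\]

\begin{lemma}\label{roots-l}
Let $\lambda\in[1/\kappa,1]$. Both roots of $\chi_\lambda$ have modulus at most
$1-\sigma$. If $|z|=\rho$ and $M=\max(|z-1|,\sqrt{\alpha\lambda})$, then
\begin{equation}\label{chi}
|\chi_\lambda(z)|\ge\frac{\gamma^2}{12}\,M(\sigma+M^2).
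\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=\sqrt{\alpha\lambda}\in[\sigma,\sigma\sqrt\kappa]$. Then
$\chi_\lambda(1-y)=y^2-[1-\beta+(1+\gamma)\xi^2]\,y+\xi^2$, and (\ref{params})
gives
\[
1-\beta+(1+\gamma)\xi^2-2\xi=(\xi-\sigma)\bigl[(1+\gamma)(\xi+\sigma)-2\bigr]\le0 .
\]
The roots of $\chi_\lambda$ thus form a conjugate pair $\theta,\bar\theta$,
possibly equal, with
\[
|1-\theta|=\xi,\qquad
0\le\mathrm{Re}(1-\theta)=\tfrac12[1-\beta+(1+\gamma)\xi^2]\le\sigma+\xi^2 .
\]
Moreover $|\theta|^2=\chi_\lambda(0)=(1-\sigma)^2-\gamma(\xi^2-\sigma^2)$. Hence
$|\theta|\le1-\sigma$ and
\[
\rho-|\theta|\ge\gamma\sigma+\tfrac\gamma2(\xi^2-\sigma^2)
\ge\tfrac\gamma2(\sigma+\xi^2).
\]
Let $D_1\le D_2$ be the distances from $z$ to the two roots. By the triangle
inequality, $D_1\ge\frac\gamma2(\sigma+\xi^2)$, $D_1\ge M-\xi$ and
$D_2\ge|\mathrm{Im}\,\theta|$. Since $M+\xi\le4$ and $\gamma\le\frac12$,
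\begin{align*}
\sigma+M^2&\le\sigma+\xi^2+4D_1\le4D_1/\gamma,\\
M&\le\xi+D_1\le D_2+(\sigma+\xi^2)+D_1\le3D_2/\gamma .
\end{align*}
Multiplying these bounds gives (\ref{chi}), because $|\chi_\lambda(z)|=D_1D_2$.
\end{proof}

\noindent
It follows that the momentum iteration tolerates any residual that is a small
fixed fraction of $d$.

\begin{lemma}\label{robust-l}
Let $d$ have length $N$ and satisfy $\|\cT d-\cE R_*\|_\rho\le\eta\|d\|_\rho$
with $\eta\le\gamma^2/84$. Then the third column $x_N$ of $\cS_N(d)$ satisfies
\[
\|x_N-x_*\|_A\le\Bigl(1+\frac2\gamma+\frac{C\eta}{\gamma^4}\Bigr)\rho^N\|x_*\|_A .
\]
\end{lemma}

\begin{proof}
Extend $r=\cT d-\cE R_*$ by zeros, and extend $d$ so that $\cT d=\cE R_*+r$ at
all indices. Write $\hat d(z)=\sum_kd_kz^{-k}$, and likewise for other sequences.
Along an eigenvector of $A$ with eigenvalue $\lambda$, (\ref{rec}) and
$(0,1,1)F^k=(0,\beta^k,1+\dots+\beta^k)$ give the formal identities
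\begin{equation}\label{symbols}
\hat x=\frac{z^2}{(z-1)P}\,\hat d,\qquad
\widehat{\cT d}=\frac{z\chi_\lambda}{(z-1)P}\,\hat d,\qquad
\widehat{\cE R_*}=\alpha(1-\beta)\frac{zQ}{P}\,\lambda x_* .
\end{equation}
Let $d^\circ$ and $x^\circ$ be the sequences obtained for $r=0$. We apply
Parseval's identity on the circle $z=\rho e^{i\phi}$, $|\phi|\le\pi$, which
encloses the roots of $\chi_\lambda$. On this circle $\nu=|z-1|\ge|\phi|/2$,
$|Q|\le2$ and $|z-\beta|\le\nu+2\sigma\le3M$. Hence (\ref{chi}) yields
\begin{equation}\label{freq}
\Bigl|\frac{(z-1)P}{z\chi_\lambda}\Bigr|\le\frac{42}{\gamma^2},\qquad
\frac{\sqrt\lambda}{|\chi_\lambda|}\le\frac{12}{\gamma^2(\sigma+\nu^2)} .
\end{equation}
The first bound shows that $\|d-d^\circ\|_\rho\le42\gamma^{-2}\|r\|_\rho$. With
the hypothesis, this gives $\|r\|_\rho\le2\eta\|d^\circ\|_\rho$. Since
$\hat d^\circ=\alpha(1-\beta)(z-1)Q\chi_\lambda^{-1}\lambda x_*$, the second
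bound gives
\[
\|d^\circ\|_\rho^2\le\frac{C\sigma^2}{\gamma^4}\|x_*\|_A^2
\int_{-\pi}^{\pi}\frac{d\phi}{\sigma+\phi^2/4}
\le\frac{C\sigma^{3/2}}{\gamma^4}\|x_*\|_A^2 .
\]

Now let $\psi_k(\lambda)=\sum_{i=0}^k\theta^i\bar\theta^{k-i}$, so that
$\hat\psi=z^2/\chi_\lambda$. By (\ref{symbols}),
$\hat x^\circ=(1-\beta)z^2(P^{-1}-\chi_\lambda^{-1})x_*$ and
$\hat x-\hat x^\circ=z\hat r/\chi_\lambda$. Therefore
\begin{equation}\label{split}
x_N-x_*=-\beta^{N+1}x_*-(1-\beta)\psi_N(A)x_*+\sum_{j<N}\psi_{N-1-j}(A)\,r_j .
\end{equation}
We have
$|\psi_N|\le(N+1)(1-\sigma)^N\le(N+1)(1-\gamma\sigma)^N\rho^N\le\rho^N/(\gamma\sigma)$.
The first two terms of (\ref{split}) thus contribute at most
$(1+2/\gamma)\rho^N\|x_*\|_A$. Finally, (\ref{freq}) gives
\[
\sum_k\rho^{-2k}\lambda\,\psi_k(\lambda)^2
\le\frac{C}{\gamma^4}\int_{-\pi}^{\pi}\frac{d\phi}{(\sigma+\phi^2/4)^2}
\le\frac{C}{\gamma^4\sigma^{3/2}} .
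\]
By the Cauchy--Schwarz inequality in each eigendirection, the $A$-norm of the
last term of (\ref{split}) is at most
$C\gamma^{-2}\sigma^{-3/4}\rho^N\|r\|_\rho\le C\eta\gamma^{-4}\rho^N\|x_*\|_A$.
\end{proof}

\noindent
It remains to express all errors of the algorithm as a residual of this kind. For
$X\in\R^{n\times3}$ and $h\ge1$ define
\[
|X|_h=h^2\|Xe_1\|+h\|Xe_2\|+\|Xe_3\|,
\]
so that $\|Xp\|\le|X|_1\le|X|_h\le h^2|X|_1$. For $0\le k\le h$, comparison with
the case $\beta=1$ shows that $0\le(F^k)_{ij}\le h^{j-i}$ when $i\le j$.
Consequently, for such $k$,
\begin{equation}\label{graded}
|XF^k|_h\le3|X|_h,\qquad |\cB(X)|_h\le5|X|_h,\qquad
|\cS_k(d)|_h\le9h^{5/2}\|d\|_\rho .
\end{equation}
The same entrywise bound and (\ref{model}) show that the error $\Delta$ made in
evaluating $XF^k+Y$ or $XF^k-\cB(Y)$ with tolerance $u$ satisfies
\begin{equation}\label{local}
|\Delta|_h\le Cu\,(|X|_h+|Y|_h).
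\end{equation}
The next lemma says that the input of a call is controlled by the first three
terms of $d$, and that its output can be adjusted through the last three.

\begin{lemma}\label{three-l}
Let $h\ge3$.
\begin{enumerate}
\item[(a)] For every $R$ and every $d$ of length $h$,
\[
|R|_1\le C\|d\|_\rho+C\max_{k\le2}\|(\cT d-\cE R)_k\| .
\]
\item[(b)] For every $Z\in\R^{n\times3}$ there is a sequence $w$ of length $h$
with $\cS_h(w)=Z$ and $\|w\|_\rho+\|\cT w\|_\rho\le C\rho^{-h}|Z|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta=\beta-\gamma(1-\beta)\ge\frac58$. Then
$(F-I)p=(1+\gamma,\vartheta,0)^T$ and $(F-I)^2p=\vartheta\,(1,\beta-1,0)^T$, so
$\det[p,Fp,F^2p]=-\vartheta$. This matrix has bounded entries and hence a bounded
inverse, which gives $|R|_1\le C\max_{k\le2}\|(\cE R)_k\|$. Part~(a) follows
because $\|(\cT d)_k\|\le C\|d\|_\rho$ for $k\le2$.

The matrix with rows $g^T$, $g^TF=(1,1+\beta,2+\beta)$ and
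$g^TF^2=(1,1+\beta+\beta^2,3+2\beta+\beta^2)$ has determinant $\beta\ge\frac34$.
We can thus solve $w_{h-1}g^T+w_{h-2}g^TF+w_{h-3}g^TF^2=Z$ with
$\|w_j\|\le C|Z|_1$, and set the other $w_j$ to zero. Only the last three terms
of $\cT w$ can be nonzero, and their norms are at most $C|Z|_1$. This proves~(b).
\end{proof}

\begin{lemma}\label{backward-l}
There is an absolute constant $C_1$ with the following property. Suppose that
\[
\eta_\ell=C_1s^6\sum_{i=0}^{\ell}8^i\rho^{-h_i}u_i\le1,
\]
and let $S$ be the computed output of \textsc{Advance}$(\ell,R)$, for any $R$.
Then there is a sequence $d$ of length $h_\ell$ such that
\[
S=\cS_{h_\ell}(d)\qquad\text{and}\qquad
\|\cT d-\cE R\|_\rho\le\eta_\ell\|d\|_\rho .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$, with $\eta_{-1}=0$. Write $h=h_\ell$, $u=u_\ell$ and
$\omega=s^68^\ell\rho^{-h}u\le1/C_1$. The constants $C$ below do not depend on
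$C_1$. We first find a sequence $\bar d$ of length $h$ such that
\begin{equation}\label{aim}
\begin{aligned}
\|\cT\bar d-\cE R\|_\rho&\le(\eta_{\ell-1}+C\omega)\|\bar d\|_\rho,\\
\rho^{-h}|S-\cS_h(\bar d)|_1&\le C\omega\|\bar d\|_\rho .
\end{aligned}
\end{equation}

For $\ell=0$, let $\bar d$ consist of the vectors computed in Step~2, and put
$K=\|\bar d\|_\rho+\max_{k\le s}(|R_k|_1+|S_k|_1)$. By (\ref{model}) and
(\ref{local}), each error made in Steps~2--3 has size at most $CuK$. Later
multiplications by $F$ amplify it by at most $3s^2$. Summing these errors and
using (\ref{commute}), we see that
\[
|S_k-\cS_k(\bar d)|_1,\qquad
|R_k-RF^k+\cB(\cS_k(\bar d))|_1,\qquad
\|(\cT\bar d-\cE R)_k\|
\]
are all at most $Cus^3K$. Lemma~\ref{three-l}(a) now gives
$|R|_1\le C(\|\bar d\|_\rho+us^3K)$, and (\ref{graded}) gives
\[
K\le C\bigl(s^2|R|_1+s^{5/2}\|\bar d\|_\rho+us^3K\bigr)
\le C\bigl(s^{5/2}\|\bar d\|_\rho+us^5K\bigr).
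\]
Since $us^5\le1/C_1$, we get $K\le Cs^{5/2}\|\bar d\|_\rho$ if $C_1$ is large.
The three quantities above are then at most $Cus^{11/2}\|\bar d\|_\rho$, which
implies (\ref{aim}).

For $\ell\ge1$, let $k=h/2$. Let $d'$ and $d''$ be the sequences that the
induction hypothesis provides for Steps~5 and~7, with residuals
$r'=\cT d'-\cE R$ and $r''=\cT d''-\cE R'$. Let $\bar d=(d',d'')$ be their
concatenation. Since
$\|\bar d\|_\rho^2=\|d'\|_\rho^2+\rho^{-2k}\|d''\|_\rho^2$, and similarly for the
residuals, we have $\|(r',r'')\|_\rho\le\eta_{\ell-1}\|\bar d\|_\rho$. By
Lemma~\ref{three-l}(a) applied to $d'$, and by (\ref{graded}),
\[
|R|_h\le h^2|R|_1\le Ch^2\|\bar d\|_\rho,\qquad
|S'|_h+|S''|_h\le Ch^{5/2}\|\bar d\|_\rho .
\]
Write $R'=RF^k-\cB(S')+\Delta$ and $S=S'F^k+S''+Z$. Then (\ref{local}) gives
\begin{equation}\label{DZ}
|\Delta|_h+|Z|_h\le Cuh^{5/2}\|\bar d\|_\rho .
\end{equation}
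For $0\le j\le k$ we have $\cS_{k+j}(\bar d)=S'F^j+\cS_j(d'')$. In particular
$S-\cS_h(\bar d)=Z$. For $j<k$, (\ref{commute}) gives
\[
(\cT\bar d)_{k+j}=(\cT d'')_j+\cB(S')F^jp=(\cE R)_{k+j}+r''_j+\Delta F^jp,
\]
while the first $k$ terms of $\cT\bar d-\cE R$ are those of $r'$. Hence
\[
\|\cT\bar d-\cE R\|_\rho
\le\eta_{\ell-1}\|\bar d\|_\rho+3\sqrt h\,\rho^{-h}|\Delta|_h .
\]
As $uh^3\rho^{-h}\le\omega$, (\ref{aim}) follows from (\ref{DZ}).

In both cases, apply Lemma~\ref{three-l}(b) to $S-\cS_h(\bar d)$ and set
$d=\bar d+w$. Then $S=\cS_h(d)$ and, for an absolute constant $C'$,
\[
\|\cT d-\cE R\|_\rho\le(\eta_{\ell-1}+C'\omega)\|\bar d\|_\rho,\qquad
\|d\|_\rho\ge(1-C'\omega)\|\bar d\|_\rho .
\]
If $C_1\ge4C'$, then
$(\eta_{\ell-1}+C'\omega)/(1-C'\omega)\le\eta_{\ell-1}+4C'\omega\le\eta_\ell$.
\end{proof}

\noindent
The backward error and the stability estimate combine as follows.

\begin{theorem}\label{conv-t}
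There is an absolute constant $c_0\in(0,1]$ with the following property. Let $A$
satisfy (\ref{class}), with $0<\gamma\le\frac12$ and $\kappa\ge64/\gamma^2$.
Suppose that $3\le s\le7/\gamma$ and
\begin{equation}\label{budget}
\sum_{\ell=0}^L8^\ell\rho^{-h_\ell}u_\ell\le c_0\gamma^9 .
\end{equation}
Then, for all errors allowed by (\ref{model}), the output of Algorithm~\ref{alg}
satisfies
\[
\|x-x_*\|_A\le\frac4\gamma\,\rho^N\|x_*\|_A,\qquad N=2^Ls .
\]
\end{theorem}

\begin{proof}
We have $\eta_L\le7^6C_1c_0\gamma^3$. If $c_0$ is small enough,
Lemmas~\ref{backward-l} and~\ref{robust-l} both apply, and the term
$C\eta_L\gamma^{-4}$ is at most $1/\gamma$.
\end{proof}

\noindent
We note three features of this result.
\begin{enumerate}
\item The bound concerns the true error of the computed vector. No assumption is
made on a recurred residual.
\item Condition (\ref{budget}) plays the role of the inaccuracy budget of
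\cite{GSTT}, but it has one term per level instead of one per iteration. Calls at
the same level occupy disjoint time intervals, so their relative backward errors
do not add up.
\item The tolerance $u_0$ can be chosen independently of $\kappa$. Most products
may therefore be taken with matrices that are singular, indefinite or
nonsymmetric, and that change at every step.
\end{enumerate}

\section{An algorithm with low average precision}\label{algo-s}

\subsection{Spreading the budget over the levels}

Given $\epsilon\in(0,\frac14]$, put
\begin{equation}\label{length}
\Lambda=\ln\frac{4}{\gamma\sqrt\epsilon},\quad
N_*=\frac{\Lambda}{1-\rho},\quad
L=\Bigl\lfloor\log_2\frac{\gamma N_*}{3}\Bigr\rfloor,\quad
s=\lceil2^{-L}N_*\rceil,
\end{equation}
and choose
\begin{equation}\label{tol}
u_\ell=\tfrac14c_0\gamma^9\,16^{-\ell}\rho^{h_\ell}.
\end{equation}
Each level is visited half as often as the one below it. As long as $h_\ell$ is
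small compared with $\sqrt\kappa$, it carries only about four more bits.

\begin{theorem}\label{main-t}
Let $A$ satisfy (\ref{class}), with $0<\gamma\le\frac12$,
$\kappa\ge64/\gamma^2$ and $0<\epsilon\le\frac14$. With the choices
(\ref{length}) and (\ref{tol}), Algorithm~\ref{alg} attains (\ref{goal}) for all
errors allowed by (\ref{model}). It stores $O(\log(\kappa\Lambda))$ vectors and
uses at most
\[
(1+10\gamma)\,\frac{\sqrt\kappa}{2}\,\ln\frac{4}{\gamma\sqrt\epsilon}
\]
products, with at most seven linear combinations per product. Over all these
operations, the mean and the mean square of the number of bits are, respectively,
\[
O\Bigl(\log\frac1\gamma+\frac{\log\Lambda}{\sqrt\kappa}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\log^2\frac1\gamma+\frac{\Lambda}{\sqrt\kappa}\Bigr).
\]
\end{theorem}

\begin{proof}
Since $N_*\ge2/\sigma\ge8/\gamma$, we have $L\ge1$, $3/\gamma\le s\le7/\gamma$
and $N_*\le N\le(1+\gamma/3)N_*$. The sum in (\ref{budget}) is at most
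$\frac12c_0\gamma^9$ and $\rho^N\le e^{-\Lambda}$, so Theorem~\ref{conv-t} gives
(\ref{goal}).

There are $2^{L-\ell}$ calls at level $\ell$, and at most $L+1$ calls are active
at once, each holding a bounded number of vectors. The number of products is
\[
N+3(2^L-1)\le(1+\gamma)N
\le\frac{(1+\gamma)^2(1+\gamma/3)(1+\gamma/8)}{1-\gamma}\cdot
\frac{\sqrt\kappa\,\Lambda}{2}.
\]
The first fraction is convex in $\gamma$, equals $1$ at $0$ and is below $6$ at
$\frac12$. It is therefore at most $1+10\gamma$. We also record that
\begin{equation}\label{Nsize}
\tfrac12\sqrt\kappa\,\Lambda\le N\le3\sqrt\kappa\,\Lambda,\qquad
2^L\le N/6\le\sqrt\kappa\,\Lambda .
\end{equation}

Let $t_\ell=\log_2(1/u_\ell)$. From $\ln(1/\rho)\le\frac87(1-\rho)$ we get
$N\log_2(1/\rho)\le2\Lambda$. Since also $s\sigma\le\frac74$,
\begin{equation}\label{bits}
t_0\le C\log(1/\gamma),\qquad t_\ell\le t_0+4\ell+2^{\ell-L+1}\Lambda .
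\end{equation}
Level $0$ performs $8N$ operations and level $\ell\ge1$ performs
$9\cdot2^{L-\ell}$. By (\ref{bits}), the numbers of bits sum to
$O(Nt_0+L\Lambda)$ and their squares sum to $O(Nt_0^2+\Lambda^2)$. Dividing by
$8N$ and using (\ref{Nsize}) completes the proof.
\end{proof}

\subsection{Continuously varying precision}

Consider floating point arithmetic with a significand of adjustable length and no
underflow or overflow. An operation on $t$ bits reads only the leading $t$ bits of
its operands. In line with the energy model of \cite{GSTT}, it costs $t^2$.

\begin{corollary}\label{energy-c}
Let $A$ satisfy (\ref{class}) with $\kappa\ge256$ and have at most $m$ nonzeros
per row, and let $\epsilon\le\frac14$. In this model Algorithm~\ref{alg} attains
(\ref{goal}) at total cost
\[
O\Bigl(\nnz(A)\Bigl[\sqrt\kappa\,\log\frac1\epsilon\,\log^2(2m)
+\log^2\frac1\epsilon\Bigr]\Bigr).
\]
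\end{corollary}

\begin{proof}
The rows of $A$ have norm at most one, so the symmetric matrix $|A|$ has norm at
most $\sqrt m$. By the standard error bound for inner products
\cite[Section~3.1]{Hi}, both inequalities in (\ref{model}) hold with significands
of $\log_2(1/u)+\frac32\log_2m+O(1)$ bits. Each operation of the algorithm takes
$O(\nnz(A))$ scalar operations. Apply Theorem~\ref{main-t} with $\gamma=\frac12$.
\end{proof}

\noindent
The other cost model of \cite{GSTT} is motivated by $A=J^TW^{-1}J$, where $W$ is
positive definite and can only be applied. If $Ww=Jy$ is solved to relative error
$u$ in the $W$-norm, then $J^Tw$ differs from $Ay$ by at most
$u\|W^{-1/2}J\|^2\|y\|\le u\|y\|$. Suppose this takes $O(K_W\log(2/u))$ inner
iterations. For $\gamma=\frac12$ and $\log\Lambda\le\sqrt\kappa$,
Theorem~\ref{main-t} bounds the total number of inner iterations by
$O(K_W\sqrt\kappa\log(1/\epsilon))$, with a single logarithmic factor.

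\subsection{Discrete precision levels}

Hardware offers only a few formats. One sufficiently accurate low format can do
almost all the work, however large $\kappa$ is.

\begin{corollary}\label{two-c}
Under the assumptions of Theorem~\ref{main-t}, suppose that only two tolerances
are available: some $u\le c_0\gamma^9/40$, and the value $u_L$ in (\ref{tol}).
Then (\ref{goal}) is attained with the same number of operations, and all but a
fraction $O(\gamma^{-2}u^{1/3}+\kappa^{-1/2})$ of them have tolerance $u$.
\end{corollary}

\begin{proof}
Use $u$ on the levels with $8^\ell u\le c_0\gamma^9/40$ and $h_\ell\sigma\le2$,
which include level $0$, and use $u_L$ on the others. On the former
$\rho^{-h_\ell}\le10$, so each group contributes at most $\frac12c_0\gamma^9$ to
(\ref{budget}). If $\ell$ is the lowest level of the second group, then
$1/h_\ell\le C\gamma^{-2}u^{1/3}+\sigma/2$. That group performs at most
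$18N/h_\ell$ operations, out of at least $8N$.
\end{proof}

\subsection{Counting bit operations}

Corollary~\ref{energy-c} does not charge for exponents, and it loses a factor
$\log^2n$ on dense matrices. Both points can be addressed by using integers of
variable length. We count the bit operations of schoolbook arithmetic. We do not
count addressing, or the one-time preparation of rounded copies of $A$, $b$ and
the coefficients.

\begin{corollary}\label{bits-c}
Let $A$ satisfy (\ref{class}), and let $\gamma=\frac12$, $\kappa\ge256$,
$\epsilon\le\frac14$, $\|b\|=1$ and $n\ge\log_2N$. If the number of nonzeros per
row of $A$ is bounded by a constant, then (\ref{goal}) is attained in
\[
O\bigl(n\sqrt\kappa\log(1/\epsilon)+n\log^2(1/\epsilon)\bigr)
\]
bit operations, with a hidden constant depending on that bound. For arbitrary $A$
in (\ref{class}) and randomly rounded copies, the same holds with $n^2$ in place
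of $n$, with probability at least $1-2(L+1)e^{-n}$.
\end{corollary}

\begin{proof}
Let $m$ be the bound on the nonzeros per row in the first case, and $m=n$ in the
second. By Theorem~\ref{main-t}, it suffices to perform an operation with
tolerance $O(2^{-t})$ in $O(nmt^2)$ bit operations, and to take
$t=\lceil t_\ell\rceil+O(1)$ at level $\ell$.

We use two facts about $k$ integers $y_i$ and a number $\tau\ge1$. First, if
their root mean square is at most $2^\tau$, their squared lengths sum to
$O(k\tau^2)$, because $y_i$ has length at most $\tau+2+2^{-\tau}|y_i|$. Second,
if their mean modulus is at most $2^\tau$, adding them in groups of equal size
along balanced trees costs $O(k\tau)$. Indeed, by concavity of the logarithm, the
$O(k2^{-i})$ partial sums at height $i$ have total length $O(k2^{-i}(\tau+i))$.

Store a vector as $2^ew$ with one exponent $e$ and with $w\in\mathbb Z^n$,
$\|w\|\le2^{t+1}\sqrt n$. To bring a longer integer vector $w$ to this form,
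compute $\|w\|^2$, find the least $k\ge0$ with $\|w\|\le2^{k+t+1}\sqrt n$, and
drop $k$ bits from each entry. The relative error is at most $2^{-t}$. By the two
facts, this costs $O(n\tau^2)$ when $\|w\|\le2^\tau\sqrt n$ and $\tau\ge t$. Each
call rounds in this way the arguments it passes down, at its own expense. The
errors of successive roundings form a geometric series, so operands have relative
error $O(2^{-t})$.

For a linear combination, multiply by coefficients rounded to $t$ bits, truncate
the terms to a common grid of spacing about
$2^{-t}\max_i\|\tau_iy_i\|/\sqrt n$, add and round. This has tolerance
$O(2^{-t})$ and costs $O(nt^2)$.

For a product, use a copy $2^{-a}\hat A$ of $A$, where $\hat A$ is an integer
matrix and $a=t+\lceil\frac12\log_2m\rceil$. In the first case, truncation gives
an error of norm at most $m2^{-a}=O(2^{-t})$. In the second, round the entries up
or down, independently and without bias. An $n\times n$ matrix with independent
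centred entries bounded by one has norm at most $C\sqrt n$ with probability at
least $1-2e^{-n}$ \cite[Theorem~4.4.5]{Ve}. With the stated probability, all
$L+1$ copies thus have error $O(2^{-t})$. The rows of $\hat A$ have norm at most
$2^{t+2}\sqrt m$, and each $w_j$ meets at most $m$ entries. By the first fact,
the products $\hat a_{ij}w_j$ cost $O(nmt^2)$ in total. Their mean modulus over
$nm$ positions is $2^{O(t)}$ by the Cauchy--Schwarz inequality, so the row sums
cost $O(nmt)$. Rounding the result costs $O(n(t+\log m)^2)=O(nmt^2)$.

Finally, each operation increases the largest modulus of an exponent by
$O(t_L+\log n)$. Exponents therefore have $O(\log N+\log n)=O(n)$ bits, and they
are only added and compared.
\end{proof}

\section{Performance comparisons}\label{lower-s}

We compare the cascade with an arbitrary deterministic method that knows $b$,
$\kappa$ and $\epsilon$, and learns about $A$ only through products satisfying
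(\ref{model}). It may choose the vectors and tolerances adaptively, and all its
other computations are exact and free. It must attain (\ref{goal}) in every
dimension, for all $b$, all $A$ satisfying (\ref{class}) and all admissible
errors. Let $j(\delta)$ be its worst-case number of products with tolerance
smaller than $\delta$. The following bound adapts the classical resisting oracle
argument \cite{Ne} to a short spectral interval.

\begin{theorem}\label{lower-t}
For every such method, $0<\epsilon<1$ and $0<\delta\le1-1/\kappa$,
\begin{equation}\label{lower}
j(\delta)+1\ge
\frac{\arccosh(\epsilon^{-1/2})}{\arccosh\bigl(1+2/(\kappa\delta)\bigr)} .
\end{equation}
\end{theorem}

\begin{proof}
Assume that $j=j(\delta)$ is finite and put $\mu=1/\kappa$. Let
$\lambda_0,\dots,\lambda_{j+1}$ be the extreme points of the Chebyshev polynomial
$T_{j+1}$ transplanted to $[\mu,\mu+\delta]$, and let $l_i$ be their Lagrange
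polynomials. The signs of the $l_i(0)$ alternate, so
$\Theta=\sum_i|l_i(0)|=T_{j+1}(1+2\mu/\delta)$. If a polynomial $f$ has degree at
most $j+1$ and $f(0)=1$, then
\[
1=\Bigl(\sum_il_i(0)f(\lambda_i)\Bigr)^2\le\Theta\sum_i|l_i(0)|\,f(\lambda_i)^2 .
\]
The Lanczos process gives an unreduced symmetric tridiagonal matrix $H$ of order
$j+2$ with eigenvalues $\lambda_i$, whose unit eigenvectors have squared first
entries proportional to $\lambda_i|l_i(0)|$. If the last entry of $y$ is zero,
then $H^{-1}e_1-y=f(H)H^{-1}e_1$ for some $f$ as above. Hence
\begin{equation}\label{tri}
\|H^{-1}e_1-y\|_H\ge\Theta^{-1}\|H^{-1}e_1\|_H .
\end{equation}

Take $n=2j+3$, $A=\mu I+V(H-\mu I)V^T$ and $b=w_1$, where the orthonormal columns
$w_1,\dots,w_{j+2}$ of $V$ are chosen during the run. A request for $Ay$ with
tolerance at least $\delta$ is answered by $\mu y$, which is admissible for any
$V$. Call the other requests accurate. At the $i$th accurate request, choose
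$w_{i+1}$ orthogonal to the vectors of all accurate requests so far, including
the present one, and impose the same on later columns. As $H$ is tridiagonal, the
exact product is determined by $w_1,\dots,w_{i+1}$, and we return it. The answers
are always consistent with some admissible $A$, so the method stops after at most
$j$ accurate requests with an output $x$. Choose the remaining columns, which
include $w_{j+2}$, orthogonal also to $x$. The dimension allows this. Then
$x_*=VH^{-1}e_1$, and (\ref{tri}) gives
\[
\|x-x_*\|_A\ge\|V^Tx-H^{-1}e_1\|_H\ge\Theta^{-1}\|x_*\|_A .
\]
Thus $\Theta\ge\epsilon^{-1/2}$, which is (\ref{lower}).
\end{proof}

\noindent
For $\delta=1-1/\kappa$, the right-hand side of (\ref{lower}) is asymptotic to
the Chebyshev bound as $\kappa\to\infty$ and $\epsilon\to0$. In this limit the
number of products in Theorem~\ref{main-t} is within the factor $1+10\gamma$ of
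the best possible. Smaller values of $\delta$ constrain the precisions.

\begin{corollary}\label{opt-c}
Let $\gamma=\frac12$, $\kappa\ge256$ and $\epsilon\le\frac14$, and run
Algorithm~\ref{alg} with (\ref{length}) and (\ref{tol}).
\begin{enumerate}
\item[(a)] If a product with $t$ bits costs $(1+t)^2$, the least worst-case cost
among the methods of this section is of exact order
$\sqrt\kappa\log(1/\epsilon)+\log^2(1/\epsilon)$, and Algorithm~\ref{alg} attains
this order.
\item[(b)] There is an absolute constant $C_2$ such that, for every such method
and every $t\ge1$, Algorithm~\ref{alg} performs at most $j(2^{-t})$ products with
more than $C_2t$ bits.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\arccosh(\epsilon^{-1/2})\ge\Lambda/4$ and
$\arccosh(1+2y)\le\min(2\sqrt y,\ln(2+4y))$. For $t\ge1$, (\ref{lower}) therefore
gives
\begin{equation}\label{profile}
j(2^{-t})+1\ge\frac\Lambda8\max\Bigl(\sqrt\kappa\,2^{-t/2},\ \frac1t\Bigr).
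\end{equation}
With $t=1$, this forces at least $\sqrt\kappa\,\Lambda/20$ products. If
$\Lambda\ge16$, the choice $t=\Lambda/16$ forces a product of cost at least
$\Lambda^2/256$, and otherwise $\Lambda^2\le\sqrt\kappa\,\Lambda$. Together with
Theorem~\ref{main-t}, this proves~(a).

For (b), take $C_2\ge t_0+288$, which is possible by (\ref{bits}). Let $\ell$ be
the lowest level with $t_\ell>C_2t$, if there is one. Then $\ell\ge1$, and the
levels from $\ell$ upward perform $6\cdot2^{L-\ell}-3$ products. By (\ref{bits}),
either $\ell\ge48t$ or $2^{\ell-L}\Lambda\ge48t$. In the first case,
(\ref{Nsize}) and (\ref{profile}) give
$j(2^{-t})+1\ge2^{L-3-t/2}\ge6\cdot2^{L-\ell}$. In the second,
$j(2^{-t})+1\ge\Lambda/(8t)\ge6\cdot2^{L-\ell}$.
\end{proof}

\noindent
By contrast, a method of this section that keeps every tolerance below $1/\kappa$
has worst-case cost at least of order $\sqrt\kappa\log(1/\epsilon)\log^2\kappa$,
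by (\ref{profile}) with $t=1$. When $\log(1/\epsilon)\le\sqrt\kappa$, the cascade
gains a factor of order at least $\log^2\kappa$ over all such methods.

\section{Conclusions}

Given bounds on the spectrum, a convex quadratic can be minimized at nearly the
Chebyshev rate with an average precision that does not grow with the condition
number. This holds for the vector updates as well as for the products, and under
worst-case errors. For sparse matrices with bounded row lengths, the total cost
is of the order of $\sqrt\kappa\log(1/\epsilon)$ products in a fixed short format
plus one product at the target accuracy. For deterministic methods with normwise
inexact products, both terms are necessary in the worst case.

The analysis has limits. The cascade has fixed coefficients and does not profit
from clustered eigenvalues as CG does. The constant $c_0$ and the power
$\gamma^9$ have not been optimized, so the theorems do not certify a particular
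hardware format, and no numerical experiments are reported. Finally, with a low
format of tolerance $u\ge1/\kappa$, Corollary~\ref{two-c} leaves a fraction of
order $u^{1/3}$ of the products to the high format, while Theorem~\ref{lower-t}
requires only a fraction of order $u^{1/2}$ for small $\epsilon$. This gap affects
the word lengths by a constant factor, and we have not closed it.

\end{document}
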